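# Amortized Edge Transfer in Projected Boosting: The Exact Cost of Fair Training Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

With weak learners of edge $\gamma$, AdaBoost's training error is at most $e^{-2\gamma^2T}$. FairProj (Asiaee and Aryan, 2026) trains each weak learner on a KL projection of AdaBoost's weights onto a set of fair distributions. Its known exponent is $2(\gamma-\delta)^2$, where $\delta$ bounds the fairness cost $\sqrt{\mathrm{KL}(w^t\|q^t)/2}$. We determine how far this guarantee can be improved. For the same algorithm and hypotheses, we prove the exponent $2\gamma^2F(\delta/\gamma)$ for an explicit algebraic function $F$. We also construct examples showing that no larger function is valid. The function satisfies $F(\kappa)=1-\kappa^4/4+O(\kappa^6)$ and $F(\kappa)>1/2$ for every $\kappa<1$. The cost of fairness is therefore of fourth order, and more than half of AdaBoost's exponent survives whenever $\delta<\gamma$. For any ratio above one, the algorithm can halt immediately. For the demographic parity surrogate, the cost below the threshold is at most two rounds in total.

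## 1. Introduction

Boosting offers a convenient place to impose fairness, because the booster chooses the distribution on which each weak learner is trained. FairProj (Asiaee and Aryan, 2026) replaces the exponential weights $q^t$ by their KL projection $w^t$ onto a constraint set. It fits a hypothesis on $w^t$ and computes that hypothesis's coefficient on $q^t$.

By Pinsker's inequality, an edge $\gamma$ under $w^t$ leaves an edge of at least $\gamma-\delta$ under $q^t$. With $\kappa=\delta/\gamma$, the resulting guarantee keeps a fraction $(1-\kappa)^2$ of AdaBoost's exponent. Pinsker's inequality is essentially tight in a single round, so this may look like the true tradeoff. Over many rounds, the correct fraction $F(\kappa)$ is much larger:

| $\kappa=\delta/\gamma$ | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 | $\to1$ |
|---|---|---|---|---|---|---|
| Previous bound $(1-\kappa)^2$ | 0.563 | 0.250 | 0.063 | 0.010 | 0.0001 | 0 |
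| Optimal bound $F(\kappa)$ | 0.999 | 0.986 | 0.925 | 0.820 | 0.625 | 1/2 |

**Our approach.** We treat the projection divergence as a budget shared by all rounds. A hypothesis that loses edge in passing from $w^t$ to $q^t$ increases the next divergence. If the divergence stays bounded, other hypotheses must gain edge. The worst case turns out to alternate one slow round with one fast round.

**Contributions.**

1. **Optimal exponential loss bound.** For all $\delta<\gamma$, we prove $L_{\exp}(f_T)\le n\exp\big(2\delta^2-2\gamma^2F(\delta/\gamma)(T-1)\big)$ (Theorem 5.6).
2. **Matching examples.** A single linear constraint attains this exponent as $\gamma\to0$, even for the training error (Theorem 4.2). For $\kappa>1$, no positive exponent is valid (Proposition 4.3).
3. **Group surrogates.** For demographic parity, $L_{\exp}(f_T)\le ne^{-2\gamma^2(T-2)}$ whenever $\delta<\gamma$. For equal opportunity and equalized odds, AdaBoost's exponent holds up to a factor $1-O(\gamma)$ (Theorem 5.7).

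**What is not claimed.** Our results concern FairProj's training dynamics. They do not address the fairness or generalization of its output, and the lower bound does not apply to other boosters.

## 2. Related Work

**Boosting rates.** Freund and Schapire (1997) proved the exponent $2\gamma^2$ for AdaBoost. The lower bounds of Freund (1995) show that it is optimal to leading order for small edges. We use it as the benchmark.

**Projected fair boosting.** The closest work is Asiaee and Aryan (2026). Their Theorem 5.4 and Proposition 5.7 give the exponent $2(\gamma-\delta)^2$. We know of no stronger bound for FairProj in terms of these parameters, and of no lower bound. Their analysis treats each round separately, whereas ours couples consecutive rounds.

**Boosting with Bregman projections.** Naghibi and Pfister (2014) and Bun, Carmosino and Sorrell (2020) analyze boosters that lazily project their weights. Telescoping the projection divergence by the Pythagorean inequality is standard in that setting, and Lemma 5.1 is an instance of it. Those boosters use a fixed step or one computed under the projected weights. FairProj's step can be nearly zero even when the projected edge is large, so we must also rule out long stretches of such steps.

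**Boosting under distribution mismatch.** In their work on parallel boosting, da Cunha, Høgsgaard and Larsen (2024) show that large KL drift from an earlier distribution yields either progress or a reusable hypothesis. Their reference distribution is fixed within a phase, while ours is reprojected in every round. Alternating worst cases also occur for line search along inexact gradients (de Klerk, Glineur and Taylor, 2017).

**Weighted Pinsker inequalities.** Bolley and Villani (2005) bound weighted total variation by relative entropy. Lemma 5.3 is a variant for normalized reweightings, derived from an inequality of Kemperman (1969).

## 3. Preliminaries

### 3.1 Problem Setup

The data are $\{(x_i,a_i,y_i)\}_{i=1}^n$, with protected attributes $a_i$ and labels $y_i\in\{\pm1\}$. For a distribution $p$, write $p(\phi)=\sum_ip_i\phi(i)$. Given features $g_1,\dots,g_K:[n]\to\mathbb R$ and a slack $\epsilon>0$, the constraint set is
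$$\mathcal C_\epsilon=\{w\in\Delta_n:|w(g_k)|\le\epsilon\text{ for all }k\}.$$
We assume it is nonempty. The exponential loss $L_{\exp}(f)=\sum_ie^{-y_if(x_i)}$ bounds the number of training mistakes.

FairProj starts from $f_0=0$. Round $t$ has three steps:

1. Form $q^t_i\propto e^{-y_if_{t-1}(x_i)}$ and $w^t=\arg\min_{w\in\mathcal C_\epsilon}\mathrm{KL}(w\|q^t)$.
2. Fit a $\pm1$-valued hypothesis $h_t$ on $w^t$. Let $m_t(i)=y_ih_t(x_i)$ and $\rho_t=q^t(m_t)$.
3. Halt if $\rho_t\le0$. Otherwise set $\alpha_t=\operatorname{artanh}\rho_t$ and $f_t=f_{t-1}+\alpha_th_t$.

We ignore the case $\rho_t=1$, in which the loss drops to zero. The two edges are $\gamma_t^{(w)}=w^t(m_t)/2$ and $\gamma_t^{(q)}=\rho_t/2$. The fairness cost is $\delta_t=\sqrt{\mathrm{KL}(w^t\|q^t)/2}$. We also write
$$r_t=2\gamma_t^{(w)},\qquad \sigma_t=2\delta_t,\qquad \hat\rho_t=\sqrt{-\log(1-\rho_t^2)}\ \ge\rho_t .$$
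Thus $\mathrm{KL}(w^t\|q^t)=\sigma_t^2/2$. Since $e^{-\alpha_tm_t}=(1-\rho_tm_t)\cosh\alpha_t$,
$$q^{t+1}=q^t\,\frac{1-\rho_tm_t}{1-\rho_t^2},\qquad L_{\exp}(f_T)=n\exp\Big(-\frac12\sum_{t=1}^T\hat\rho_t^2\Big).\tag{1}$$

### 3.2 Admissible Runs and the Optimal Exponent

**Definition 3.1 (Admissible run).** A run of $T$ rounds is *$(\gamma,\delta)$-admissible* if $\gamma_t^{(w)}\ge\gamma$ and $\delta_t\le\delta$ for all $t\le T$.

Every run covered by Proposition 5.7 of Asiaee and Aryan is admissible with $\delta<\gamma$.

**Definition 3.2 (The function $F$).** For $\kappa\in[0,1)$, define $u\in[0,1)$ and $v\ge0$ by
$$2u-u^2=\kappa^2,\qquad v(1+v)=u(1-u).$$
Then $u-v=u^2+v^2$, and we set
$$F(\kappa)=\frac{(1-u)^2+(1+v)^2}{2}=1-\frac{u^2+v^2}{2}=1-\frac{u-v}{2}.$$

Explicitly, $u=1-\sqrt{1-\kappa^2}$ and $F=\big(3-2u+\sqrt{1+4u(1-u)}\big)/4$. The function is continuous, exceeds $1/2$, and tends to $1/2$ as $\kappa\to1$. Both $u$ and $v$ equal $\kappa^2/2+O(\kappa^4)$, so $F(\kappa)=1-\kappa^4/4+O(\kappa^6)$.

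### 3.3 Two Information Inequalities

Let $q$ have full support. If $w$ is its KL projection onto a closed convex set containing $p$, the Pythagorean inequality (Csiszár, 1975) states that
$$\mathrm{KL}(p\|q)\ge\mathrm{KL}(p\|w)+\mathrm{KL}(w\|q).\tag{2}$$

Kemperman's inequality states that $x\log x-x+1\ge 3(x-1)^2/(2x+4)$ for $x\ge0$ (Kemperman, 1969; see Tsybakov, 2009, proof of Lemma 2.5). For any distribution $w$, it gives
$$\sum_i\frac{(w_i-q_i)^2}{\mu_i}\le2\,\mathrm{KL}(w\|q),\qquad\mu=\frac{w+2q}{3}.\tag{3}$$
Cauchy–Schwarz then yields Pinsker's inequality. In particular,
$$r_t-\rho_t\le\|w^t-q^t\|_1\le\sigma_t.\tag{4}$$
An admissible run with $\delta<\gamma$ therefore never halts early.

## 4. Construction: A Two-Cycle for FairProj

### 4.1 Core Idea: Fix the Tilt, Then Alternate

Split the examples into two cells by a sign $\chi$. We add one example whose constraint feature has order $\log n$. Small changes in its weight satisfy the constraint, so the projection applies essentially the same tilt $e^{\lambda\chi}$ to the other examples in every round.

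Against this fixed tilt, odd rounds lose edge and raise the divergence to its allowed maximum. Even rounds gain just enough edge to undo that increase. The edges under $q^t$ alternate between approximately $(1-u)\gamma$ and $(1+v)\gamma$.

### 4.2 The Two-Cycle in Closed Form

Fix $u\in(0,1)$ and the corresponding $v$. For small $\beta>0$, put
$$R=\tanh\beta,\qquad\lambda=u\beta,\qquad\tau=\tanh\lambda,\qquad\rho_-=\tanh(\beta-\lambda).$$
Let $\rho_+$ be the unique solution in $(R,1)$ of
$$\rho_+(\rho_+-R)=\tau\rho_-(1-\rho_+^2).$$
Define
$$\alpha_\pm=\operatorname{artanh}\rho_\pm,\qquad b=\frac{\rho_-(1-\rho_+^2)}{\rho_+},\qquad\theta=\frac{1-\rho_+-b}{4}.$$
As $\beta\to0$,
$$\frac{\rho_-}{\beta}\to1-u,\qquad\frac{\rho_+}{\beta}\to1+v,\qquad\theta\to\frac{u+v}{4(1+v)}\ge\frac u4.\tag{5}$$
We take $\beta$ small enough that $\theta>0$. Let $\bar L_t$ be the product of the first $t$ terms of the alternating sequence $\sqrt{1-\rho_-^2},\sqrt{1-\rho_+^2},\dots$.

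**Lemma 4.1 (Two-cycle).** *For every $T$, there are $\pm1$-valued step functions $\chi,m_1,\dots,m_T$ on $[0,1]$ with the following properties. Let $\bar q^1$ be Lebesgue measure, update $\bar q^t$ as in (1), and let $\bar w^t\propto\bar q^te^{\lambda\chi}$. Then:*

1. *The triple $(\bar q^t(m_t),\bar q^t(\chi),\bar w^t(\chi))$ equals $(\rho_-,\rho_-,R)$ for odd $t$ and $(\rho_+,0,\tau)$ for even $t$.*
2. *$\bar w^t(m_t)=R$ for every $t$.*
3. *The final margin $\sum_t\alpha_tm_t$ is negative on an interval $I$ of length $\theta e^{-3\alpha_+}\bar L_T$.*

*Proof.* Let $\chi=-1$ on an interval of length $(1-\rho_-)/2\ge\theta$ and $\chi=1$ elsewhere. Place $I$ inside $\{\chi=-1\}$. We define the $m_t$ inductively, keeping the margin constant on $I$. It starts at zero, and will lie in $[-3\alpha_+,0)$ after odd rounds and in $[-2\alpha_+,0)$ after even rounds.

*Odd rounds.* Here $\bar q^t(\chi)=\rho_-$, and we take $m_t=\chi$. The addition formula for $\tanh$ gives $\bar w^t(\chi)=R$, and (1) gives $\bar q^{t+1}(\chi)=0$. The margin on $I$ falls by $\alpha_-<\alpha_+$.

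*Even rounds.* Here each cell has mass $1/2$. Choose $m_t$ so that
$$\bar q^t\{\chi=i,\ m_t=j\}=\frac{1+j\rho_+-ijb}{4}\qquad(i,j\in\{\pm1\}).$$
All four masses are at least $\theta$. Also $\bar q^t(I)\le|I|e^{3\alpha_+}/\bar L_{t-1}\le\theta$, so we may give $m_t$ either constant value on $I$. Use $+1$ if the resulting margin is negative, and $-1$ otherwise. In both cases the new margin lies in $[-2\alpha_+,0)$.

Now $\bar q^t(m_t)=\rho_+$, $\bar q^t(\chi m_t)=-b$ and $\bar w^t=\bar q^t(1+\tau\chi)$. Therefore
$$\bar w^t(\chi)=\tau,\qquad\bar w^t(m_t)=\rho_+-\tau b=R,\qquad\bar q^{t+1}(\chi)=\frac{\rho_+b}{1-\rho_+^2}=\rho_- .$$
This closes the induction. ∎

### 4.3 The Lower Bound

**Theorem 4.2 (Matching lower bound).** *For every $\kappa\in(0,1)$ and $\zeta>0$, there is $\gamma_0>0$ such that the following holds for all $\gamma\in(0,\gamma_0]$ and $T\ge1$. There are a dataset, a constraint set with $K=1$, and a weak learner with edge at least $\gamma$ on every distribution, for which FairProj's run is $(\gamma,\kappa\gamma)$-admissible and*
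$$\frac1n\,\#\{i:y_if_T(x_i)<0\}\ \ge\ \frac{\kappa^2}{8}\exp\big(-2\gamma^2(F(\kappa)+\zeta)T\big).$$

*Proof.* **Step 1: Parameters.** Choose $\kappa'<\kappa$ close enough to $\kappa$ that $F(\kappa')<F(\kappa)+\zeta$ and $u:=1-\sqrt{1-\kappa'^2}>\kappa^2/2$. Use Section 4.2 with this $u$ and with $R=2\gamma(1+\gamma)$. We have
$$\bar L_T\ge\big((1-\rho_-^2)(1-\rho_+^2)\big)^{T/4},\qquad \lambda R-\log\cosh\lambda=(2\kappa'^2+o(1))\gamma^2 .$$
By (5), for all $\gamma$ below a threshold independent of $T$,
$$|I|>\frac{\kappa^2}{8}e^{-2\gamma^2(F(\kappa)+\zeta)T},\qquad\lambda R-\log\cosh\lambda<2\kappa^2\gamma^2.\tag{6}$$
From now on, $\gamma$ and $T$ are fixed.

**Step 2: Dataset.** The interval $I$ and the functions in Lemma 4.1 partition $[0,1]$ into finitely many atoms. For each atom $A$, create $\lfloor N|A|\rfloor$ examples that inherit its values of $\chi,m_1,\dots,m_T$. Add one outlier, with all $m_t=1$. Give the $n$ examples distinct inputs and arbitrary labels, and set $h_t(x_i)=y_im_t(i)$.

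Let $\chi^*$ equal $M=(\log n)/\lambda$ on the outlier and $\chi$ elsewhere. For any $\epsilon>0$, the feature $g=\chi^*-R-\epsilon$ gives
$$\mathcal C_\epsilon=\{w:R\le w(\chi^*)\le R+2\epsilon\}.$$
Rescaling $g$ and $\epsilon$ together makes $|g|\le1$ without changing this set.

Apply the updates (1) with $h_1,\dots,h_T$, and let $N\to\infty$. These updates do not involve the projection. By induction on $t$, the coefficients and the $q^t$-masses of the atoms converge to those of Lemma 4.1. The outlier has $q^t$-mass $\Theta(1/n)$.

**Step 3: Projection.** We have $q^t(\chi^*)\to\bar q^t(\chi)<R$. For large $n$, there is thus a unique $\lambda_n>0$ for which $w\propto q^te^{\lambda_n\chi^*}$ satisfies $w(\chi^*)=R$. This is the projection $w^t$, because every $p\in\mathcal C_\epsilon$ satisfies
$$\mathrm{KL}(p\|q^t)=\mathrm{KL}(p\|w)+\lambda_np(\chi^*)-\log q^t(e^{\lambda_n\chi^*})\ge\mathrm{KL}(w\|q^t).$$

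Under a tilt by a fixed $\lambda'<\lambda$, the outlier has mass $O(n^{\lambda'/\lambda-1})$. Its contribution to the mean of $\chi^*$ vanishes, so that mean has a limit strictly below $\bar w^t(\chi)\le R$. Under the tilt by $\lambda$, the outlier has mass bounded away from zero, so the mean tends to infinity. The tilted mean increases with the tilt, and hence $\lambda_n\to\lambda$.

Since $w^t(\chi^*)=R<1$ and $\chi^*\ge-1$, the outlier has $w^t$-mass at most $2/M\to0$. It follows that $w^t$ converges to $\bar w^t$ on atoms, and that $q^t(e^{\lambda_n\chi^*})\to\bar q^t(e^{\lambda\chi})$. Using $\bar q^t(\chi)\ge0$, we obtain
$$w^t(m_t)\to R>2\gamma,\qquad\mathrm{KL}(w^t\|q^t)\to\lambda R-\log\bar q^t(e^{\lambda\chi})\le\lambda R-\log\cosh\lambda .$$

**Step 4: Conclusion.** By (6), the run is $(\gamma,\kappa\gamma)$-admissible for large $N$. All examples from $I$ then have negative margin, and their fraction tends to $|I|$.

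In round $t$, the weak learner returns $h_t$ if it has edge at least $\gamma$ on the supplied distribution. Otherwise it returns the true labeling. This learner has edge at least $\gamma$ everywhere and produces the run above. ∎

**Proposition 4.3 (No guarantee above the threshold).** *For every $\kappa>1$ and all sufficiently small $\gamma$, FairProj can halt in round one with $\gamma_1^{(w)}=\gamma$ and $\delta_1\le\kappa\gamma$.*

*Proof.* Let one group contain a rational fraction $p>1/2$ of the examples, where $p/(1-p)\le\kappa^2$. Take $g=1$ on this group and $g=-1$ elsewhere. Choose $\epsilon$ so that $p_0=(1+\epsilon)/2$ equals $p(1-2\gamma)$. The projection gives the group mass $p_0$.

Let $h_1$ err on exactly half of all examples, all of them in this group. Then $\rho_1=0$ and $\gamma_1^{(w)}=1/2-p_0/(2p)=\gamma$. Finally,
$$\delta_1^2=\frac12\int_{p_0}^p\frac{y-p_0}{y(1-y)}\,dy\le\frac{(p-p_0)^2}{4p(1-p)}\le\kappa^2\gamma^2.\qquad∎$$

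## 5. Theoretical Analysis

Sections 5.1 and 5.2 use only that the constraint set is nonempty, closed and convex. When discussing one round, we drop the index $t$ and mark round $t+1$ with a prime.

### 5.1 Edge Transfer Across Rounds

For a positive function $\xi$, write $p^\xi=p\xi/p(\xi)$. By (1), $q'=q^\xi$ for $\xi=1-\rho m$.

**Lemma 5.1 (Lost edge increases the divergence).** *In every completed round, with $\xi=1-\rho m$,*
$$\frac{\sigma'^2-\sigma^2}{2}\ge G+\mathrm{KL}(w'\|w^\xi),\qquad G:=\log\frac{1-\rho^2}{1-\rho r_t}.$$
*If $\rho\le r_t$, then $G\ge\rho(r_t-\rho)$.*

*Proof.* Expanding the logarithms gives
$$\mathrm{KL}(w'\|q^\xi)-\mathrm{KL}(w'\|w^\xi)=\mathrm{KL}(w'\|q)-\mathrm{KL}(w'\|w)+\log\frac{q(\xi)}{w(\xi)}.$$
Apply (2), which also shows that all terms are finite. For the last claim, $G=-\log(1-x)\ge x$, where $x=\rho(r_t-\rho)/(1-\rho^2)$. ∎

**Corollary 5.2 (Edge transfer with the next round's cost).** *Every completed round with $\gamma_t^{(w)}\ge0$ satisfies*
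$$(\gamma_t^{(q)})^2\ge(\gamma_t^{(w)})^2-\delta_{t+1}^2 .$$

*Proof.* The case $\rho\ge r_t$ is immediate. Otherwise, (4) and Lemma 5.1 give $\sigma'^2\ge(r_t-\rho)^2+2\rho(r_t-\rho)=r_t^2-\rho^2$. ∎

This already improves $(\gamma-\delta)^2$ to $\gamma^2-\delta^2$, which still vanishes at the threshold. To go further, we limit how much edge two consecutive rounds can lose.

**Lemma 5.3 (Pinsker after reweighting).** *Let $q$ have full support, let $\xi>0$, and put $\mu=(w+2q)/3$. Then*
$$\|w^\xi-q^\xi\|_1\le\frac{\mu(\xi^2)}{w(\xi)\,q(\xi)}\sqrt{2\,\mathrm{KL}(w\|q)}.$$

*Proof.* Let $\phi=(w-q)/\mu$, so that $\mu(\phi)=0$. Substituting $w=\mu(1+2\phi/3)$ and $q=\mu(1-\phi/3)$ gives
$$w_iq(\xi)-q_iw(\xi)=\mu_i\big(\phi_i\mu(\xi)-\mu(\phi\xi)\big).$$
By Cauchy–Schwarz,
$$w(\xi)q(\xi)\|w^\xi-q^\xi\|_1\le\sqrt{\mu(\xi^2)}\sqrt{\mu(\phi^2)\mu(\xi)^2+\mu(\phi\xi)^2}.$$
Since $\mu(\phi\xi)^2\le\mu(\phi^2)\operatorname{Var}_\mu(\xi)$, the right side is at most $\mu(\xi^2)\sqrt{\mu(\phi^2)}$. Now apply (3). ∎

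**Lemma 5.4 (Mismatch after a loss of edge).** *Suppose $0<\rho<r_t$. Put $\eta=r_t-\rho$ and $d=\sqrt{\sigma'^2-\sigma^2-2\rho\eta}$. Then*
$$\|w'-q'\|_1\le\sigma+d.$$

*Proof.* Let $\xi=1-\rho m$, $X=\mathrm{KL}(w'\|w^\xi)$ and $H=G-\rho\eta>0$. Lemma 5.1 gives $d^2\ge2X+2H>0$.

If $\rho\eta\le\sigma d$, then $\sigma'^2\le(\sigma+d)^2$, and Pinsker's inequality finishes the proof. Assume instead that $\sigma d<\rho\eta$. Then
$$\|w'-w^\xi\|_1\le\sqrt{2X}\le\sqrt{d^2-2H}\le d-\frac Hd\le d-\frac{\sigma H}{\rho\eta}.\tag{7}$$

Put $x=\rho\eta/(1-\rho^2)$. Since $\eta\le1-\rho$, we have $0<x<1/2$. Using $\mu(m)=\rho+\eta/3$, we find
$$q(\xi)=1-\rho^2,\qquad w(\xi)=(1-\rho^2)(1-x),\qquad\mu(\xi^2)=(1-\rho^2)(1-2x/3).$$
Lemma 5.3 therefore gives
$$\|w^\xi-q'\|_1\le\frac{\sigma}{\rho\eta}\Big(x+\frac{x^2}{3(1-x)}\Big)\le\frac{\sigma}{\rho\eta}\Big(x+\frac{x^2}2+\frac{x^3}3\Big)\le\frac{\sigma G}{\rho\eta}=\sigma+\frac{\sigma H}{\rho\eta}.$$
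The second inequality is equivalent to $(1-2x)(1+x)\ge0$, and the third uses $G=-\log(1-x)$. Adding (7) proves the claim. ∎

### 5.2 Main Theorem: Exponential Loss with the Optimal Fairness Cost

Fix a $(\gamma,\delta)$-admissible run with $\kappa=\delta/\gamma<1$, and put $r=2\gamma$. Call round $t$ *slow* if $\rho_t<r$, and *fast* otherwise. Define
$$z_t=\begin{cases}\rho_t/r&\text{if $t$ is slow},\\ \hat\rho_t/r&\text{if $t$ is fast},\end{cases}\qquad e_t=1-z_t,\qquad s_t=\sigma_t/r\le\kappa .$$
Slow rounds have $0<e_t<1$, and fast rounds have $e_t\le0$. By (4), $e_t\le s_t$.

**Lemma 5.5 (Scalar dynamics).** *For each $t<T$, there is $d_t\ge0$ such that*
$$s_{t+1}^2=s_t^2+2e_t(1-e_t)+d_t^2.\tag{8}$$
*If round $t$ is slow, then also $e_{t+1}\le s_t+d_t$.*

*Proof.* For a slow round, (8) follows from Lemma 5.1 and $r_t\ge r$. The number $d$ in Lemma 5.4 is at most $rd_t$. Hence
$$re_{t+1}\le r_{t+1}-\rho_{t+1}\le\|w'-q'\|_1\le r(s_t+d_t).$$

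For a fast round, we must show that $(\sigma'^2-\sigma^2)/2\ge\hat\rho(r-\hat\rho)$. If $\hat\rho>2r$, this follows from $\sigma<r$. Otherwise, let $B(y)=\int_0^1e^{-ys}\,ds$. This function is decreasing, and $B(2y)\ge B(y)^2$ by Cauchy–Schwarz. Thus
$$\rho=\hat\rho\sqrt{B(\hat\rho^2)}\ge\hat\rho\sqrt{B(2r\hat\rho)}\ge\hat\rho B(r\hat\rho)=\frac{1-e^{-r\hat\rho}}r.$$
Consequently $G\ge-\hat\rho^2-\log(1-r\rho)\ge\hat\rho(r-\hat\rho)$, and Lemma 5.1 applies. ∎

**Theorem 5.6 (Optimal exponential loss bound).** *Every $(\gamma,\delta)$-admissible run with $\delta<\gamma$ satisfies*
$$L_{\exp}(f_T)\le n\exp\Big(2\delta^2-2\gamma^2F(\delta/\gamma)\,(T-1)\Big)\le n\,e^{-\gamma^2(T-3)}.$$

*Proof.* Define the deficit of round $t<T$ by $c_t=e_t^2-d_t^2$. By (8),
$$z_t^2=1-(s_{t+1}^2-s_t^2)-c_t.\tag{9}$$
We group rounds $1,\dots,T-1$ into blocks whose average deficit is at most $(u^2+v^2)/2=1-F(\kappa)$.

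**Step 1: Single rounds.** A slow round has $\kappa^2\ge s_{t+1}^2\ge2e_t-e_t^2$, so $e_t\le u$.

For $y\in[0,\kappa^2]$, define $E(y)\ge0$ by $2E(1+E)=\kappa^2-y$. We claim that a fast round satisfies
$$c_t\le E(y)^2\quad\text{whenever }0\le y\le s_{t+1}^2.\tag{10}$$
This is immediate if $|e_t|\le E=E(y)$. Otherwise, (8) gives
$$d_t^2\ge2|e_t|(1+|e_t|)-2E(1+E)\ge e_t^2-E^2 .$$

**Step 2: A fast round alone.** Put $E_0=E(0)$. Then $v\le E_0\le u$ and $(E_0-v)(1+E_0+v)=u^2/2$. Using $u^2+v^2=u-v$,
$$E_0^2-v^2\le\frac{u^2(u+v)}2\le\frac{(u^2+v^2)(u+v)}2=\frac{u^2-v^2}2 .$$
By (10), $c_t\le(u^2+v^2)/2$.

**Step 3: A fast round followed by a slow round.** Apply (10) with $y=e_{t+1}^2\le u^2$. The function $E(y)^2+y=\kappa^2-2E(y)-E(y)^2$ increases with $y$, and $E(u^2)=v$. Hence $c_t+c_{t+1}\le u^2+v^2$.

**Step 4: Two slow rounds.** Index them by $1$ and $2$. If $d_1\ge e_1$, then $c_1+c_2\le e_2^2\le u^2$.

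Suppose instead that $d_1<e_1$. Let $A=\max(e_1,e_2)$ and $a=\min(e_1,e_2)$. We claim that
$$s_3^2\ge2A-A^2+2a(1-A).\tag{11}$$
By (8),
$$s_3^2\ge s_1^2+d_1^2+2e_1(1-e_1)+2e_2(1-e_2).$$
If $e_1\ge e_2$, then (11) follows from $s_1\ge e_1$. If $e_1<e_2$, use $d_1<e_1\le s_1$ and the bound $s_1+d_1\ge e_2$ from Lemma 5.5:
$$s_1^2+d_1^2=e_1^2+(s_1+d_1-e_1)^2+2(s_1-e_1)(e_1-d_1)\ge e_1^2+(e_2-e_1)^2 .$$
Substituting this again gives (11).

Since $s_3^2\le2u-u^2$ and $A\le u<1$, inequality (11) implies
$$2a(1-A)\le(u-A)(2-u-A)\le2(u-A)(1-A).$$
Thus $e_1+e_2\le u$, and again $c_1+c_2\le u^2$.

**Step 5: Sum over blocks.** Scan backwards from round $T-1$. A fast round forms a block by itself, and a slow round is paired with its predecessor. Only a slow first round can be left over, and its deficit is at most $s_1^2$. Steps 2–4 give
$$\sum_{t<T}c_t\le(T-1)(1-F(\kappa))+s_1^2.$$
Summing (9) yields $\sum_{t<T}z_t^2\ge(T-1)F(\kappa)-\kappa^2$. The first bound now follows from (1), because $\hat\rho_t\ge2\gamma z_t$. The second uses $F>1/2$ and $\delta<\gamma$. ∎

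**Interpretation.** Fix $\kappa\in(0,1)$. Suppose the training error of all $(\gamma,\kappa\gamma)$-admissible runs is at most $C(\gamma,\kappa)e^{-2\gamma^2\tilde FT}$, for all small $\gamma$. Letting $T\to\infty$ in Theorem 4.2 forces $\tilde F\le F(\kappa)$. Thus $F$ is the pointwise largest function that can replace $(1-\kappa)^2$.

In terms of rounds, the training error is zero once $T>3+(\log n)/\gamma^2$. The earlier bound of $(\log n)/(2(\gamma-\delta)^2)$ rounds diverges as $\delta\to\gamma$.

### 5.3 Sufficient Conditions for the Full AdaBoost Exponent

The hard instance uses a constraint feature with one extreme value. The three group surrogates of Asiaee and Aryan behave better. For $a_i\in\{0,1\}$, they are:

- **Demographic parity:** the feature $2a_i-1$, with $K=1$.
- **Equal opportunity:** the feature $(2a_i-1)\mathbf 1[y_i=1]$, with $K=1$.
- **Equalized odds:** the two features $(2a_i-1)\mathbf 1[y_i=\pm1]$, with $K=2$.

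**Theorem 5.7 (Group surrogates).** *Consider a $(\gamma,\delta)$-admissible run.*

*(a) For demographic parity, with any slack and any $\delta<\gamma$,*
$$L_{\exp}(f_T)\le n\exp\big(2\delta^2-2\gamma^2(T-1)\big)\le n\,e^{-2\gamma^2(T-2)}.$$

*(b) For equal opportunity or equalized odds with $\epsilon<1/K$, there is a constant $C$ depending only on $\epsilon$ such that $\delta\le(1-C\gamma)\gamma$ implies*
$$L_{\exp}(f_T)\le n\exp\big(2\delta^2-2\gamma^2(1-C\gamma)(T-1)\big).$$

The proof is in Appendix A.

## 6. Discussion and Limitations

**Meaning of optimality.** The upper bound holds for every edge and sample size. The lower bound matches it as $\gamma\to0$ with $\delta/\gamma$ fixed, using a large sample and an adversarial weak learner. Better exponents are possible for large edges or particular constraint sets.

**Uniform bounds on edge and cost.** Theorem 5.6 uses one pair $(\gamma,\delta)$ for the whole run. Corollary 5.2 applies to varying edges and costs, but we do not claim that it is optimal there.

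**Runs above the threshold.** In the Adult experiment with $\epsilon=0.25$, Asiaee and Aryan report average values $\gamma_t^{(w)}=0.133$ and $\delta_t=0.326$. That run lies outside both their hypotheses and ours. Proposition 4.3 shows that no bound in terms of the ratio alone extends to $\kappa>1$.

**Choice of coefficient.** The factor $F$ comes from computing $\alpha_t$ under $q^t$. With $\alpha_t=\operatorname{artanh}r_t$, the standard lazy-projection argument in Lemma 5.1 gives
$$L_{\exp}(f_T)\le n\exp\Big(2\delta_{T+1}^2-2\sum_{t\le T}(\gamma_t^{(w)})^2\Big).$$
That rule follows a different trajectory, whose divergence would have to be bounded separately.

## 7. Conclusion

FairProj cannot pay the one-round fairness cost repeatedly, because each loss of edge increases the divergence that its hypotheses keep bounded. Accounting for this gives the exponent $2\gamma^2F(\delta/\gamma)$, and an explicit two-cycle shows that $F$ cannot be increased. The guaranteed fraction of AdaBoost's exponent falls from one to one half as $\delta$ approaches $\gamma$, and is zero beyond that point.

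## Broader Impact

These results show that fair training distributions can cost less training time than earlier bounds suggest. Fast convergence is not evidence that the resulting classifier is fair, which must be evaluated separately.

## Appendix A. Proof Details

Fix a round $t<T$. Then $\sigma,\sigma'\le2\delta<r=2\gamma$. Define
$$P=\hat\rho^2+\sigma'^2-\sigma^2.$$
By (1) and telescoping, it suffices to prove $P\ge r^2$ for part (a), and $P\ge r^2-O(r^3)$ for part (b). If $\sigma=0$, then $\rho=r_t\ge r$ and both claims hold. Assume $\sigma>0$.

**Lemma A.1.** *Let $S=\sigma+\rho(r-\rho)/\sigma$. If $S<r$, then $\rho^2+\max(S,0)^2-\sigma^2\ge r^2$.*

*Proof.* The condition $S<r$ reads $(\sigma-\rho)(\sigma-r+\rho)<0$. The second factor is nonnegative by (4), so $\sigma<\rho$. If $S\ge0$, the expression equals
$$\rho^2+2\rho(r-\rho)+\frac{\rho^2}{\sigma^2}(r-\rho)^2\ge r^2.$$
If $S<0$, then $\rho>r$ and $\sigma^2<\rho(\rho-r)\le\rho^2-r^2$. ∎

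### A.1 Proof of Theorem 5.7(a)

**Step 1: The cost is convex in the group mass.** Since $\sigma>0$, we have $\epsilon<1$. Put $p_0=(1+\epsilon)/2$, and let $p$ be the $q$-mass of group $1$. The projection rescales each group and clips $p$ to $[1-p_0,p_0]$. Thus $\sigma=\Sigma(p)$, where $\Sigma$ is symmetric about $1/2$ and vanishes on that interval. With $V(y)=y(1-y)$, for $p\ge p_0$ we have
$$\Sigma(p)^2=2\int_{p_0}^p\frac{y-p_0}{V(y)}\,dy=\int_0^1\left(\frac{p-p_0}{\sqrt{V(p_0+s(p-p_0))}}\right)^22s\,ds .$$
The function $V^{-1/2}$ is increasing and convex on $[1/2,1)$. For each $s$, the expression in parentheses is therefore nonnegative, nondecreasing and convex in $p$. Its $L^2(2s\,ds)$ norm has the same properties. Hence $\Sigma$ is convex on $(0,1)$.

By symmetry, assume $p>p_0$. Direct calculation and (1) give
$$\frac{(p-p_0)(p'-p)}{p(1-p)}=1-\sum_i\frac{w_iq_i'}{q_i}=\frac{\rho(r_t-\rho)}{1-\rho^2}.$$
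Since $r_t\ge r$, the tangent to $\Sigma$ at $p$ yields
$$\sigma'\ge\sigma+\frac x\sigma,\qquad x=x(\rho):=\frac{\rho(r-\rho)}{1-\rho^2}.\tag{12}$$

**Step 2: Slow rounds.** If $\rho<r$, then (12) gives $0<S\le\sigma'<r$. Lemma A.1 gives $P\ge r^2$.

**Step 3: Fast rounds.** For every $\rho\in[r,1)$, we have $x\le0$ and
$$\hat\rho^2=2\log(1-x)-\log\Big(1-r^2+\frac{x^2}{\rho^2}-x^2\Big)\ge r^2-2x-\frac{x^2}{\rho^2}.\tag{13}$$
The identity uses $(1-r\rho)^2=(1-r^2)(1-\rho^2)+(\rho-r)^2$. The inequality uses $\log(1+y)\ge y-y^2/2$ for $y\ge0$, and $-\log y\ge1-y$ for $y>0$.

If $x\ge-\sigma^2$, then (12) gives $\sigma'^2-\sigma^2\ge2x+x^2/\sigma^2$. Since $\sigma<\rho$, adding (13) gives $P\ge r^2$.

If $x<-\sigma^2$, choose $\rho_0\in(r,\rho)$ with $x(\rho_0)=-\sigma^2$. Applying (13) at $\rho_0$ gives
$$\hat\rho^2\ge-\log(1-\rho_0^2)\ge r^2+2\sigma^2-\sigma^4/\rho_0^2\ge r^2+\sigma^2,$$
and again $P\ge r^2$. ∎

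### A.2 Proof of Theorem 5.7(b)

All implied constants depend only on $\epsilon$. Taking $C\ge8$ ensures $r\le1/4$. If $\rho>2r$, then $P\ge3r^2$, so assume $\rho\le2r$.

**Step 1: The likelihood ratio is close to one.** The dual form of the projection (Asiaee and Aryan, 2026, Lemma 4.1) gives $\lambda\in\mathbb R^K$ and $Z>0$ with
$$w_i=\frac{q_ie^{-\lambda^\top g(i)}}Z,\qquad\frac{\sigma^2}2=-\log Z-\epsilon\|\lambda\|_1 .$$
These identities imply $\lambda^\top w(g)=\epsilon\|\lambda\|_1$. Hence $w(g_k)=\epsilon\operatorname{sign}\lambda_k$ whenever $\lambda_k\ne0$.

For such $k$, the cell $A=\{g_k=\operatorname{sign}\lambda_k\}$ has $w(A)\ge\epsilon$. The features have disjoint supports, so Pinsker's inequality gives
$$Ze^{|\lambda_k|}=\frac{q(A)}{w(A)}\le1+\frac{\sigma}{2\epsilon}.$$
Thus $|\lambda_k|\le\sigma/(2\epsilon)+\sigma^2/2+\epsilon\|\lambda\|_1$ for every $k$. Summing and using $K\epsilon<1$ gives $\|\lambda\|_1=O(\sigma)$, and then $|\log Z|=O(\sigma)$. Therefore $\phi=\sigma^{-1}\log(w/q)$ is uniformly bounded.

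**Step 2: An approximate tangent inequality.** We have
$$w=q\big(1+\sigma\phi+O(\sigma^2)\big),\qquad \frac{\sigma^2}{2}=q\big(\sigma\phi e^{\sigma\phi}-e^{\sigma\phi}+1\big).$$
It follows that
$$q(\phi^2)=1+O(\sigma),\qquad(w-q)(\phi)=\sigma+O(\sigma^2),\qquad q(\phi m)=\frac{r_t-\rho}\sigma+O(\sigma).$$
By (1), $(q-q')(\phi)=\rho\,q(\phi m)+O(r^2)$. By (2), $w'(\phi)\ge w(\phi)$. Combining these facts gives
$$(w'-q')(\phi)\ge S-O(r^2).$$

On the other hand, $\mu'=(w'+2q')/3$ satisfies $\|\mu'-q\|_1=O(r)$. By (3) and Cauchy–Schwarz,
$$(w'-q')(\phi)\le\sigma'\sqrt{\mu'(\phi^2)}\le\sigma'+O(r^2).$$
Hence $S\le\sigma'+O(r^2)$.

**Step 3: Conclusion.** By hypothesis, $\sigma'\le r-Cr^2/2$. For large enough $C$, this gives $S<r$. Also $\max(S,0)^2\le\sigma'^2+O(r^3)$, so Lemma A.1 gives $P\ge r^2-O(r^3)$. Enlarging $C$ if necessary completes the proof. ∎
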